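# An Optimal Sauer–Shelah Lemma for the Margin Natarajan Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** The covering numbers of a large margin classifier with $Q$ categories can be bounded in terms of its margin Natarajan dimension $d$. On $n$ points, Guermeur's generalized Sauer–Shelah lemma gives a metric entropy of order at most $\Phi\ln(nQ)$, where $\Phi=d\ln(enQ/d)$. The number of categories thus enters through a squared logarithm.

We replace this estimate with $\Phi\ln(e+n/\Phi)$, for every margin parameter smaller than half the covering radius. This range of margins cannot be enlarged. In its upper half, the new bound is optimal up to a constant factor for all $n$, $Q$ and $d$. In its lower half, which contains the margin of the original theorem, the bound is optimal exactly when $Q$ is at least a fixed power of $n/d$. For fewer categories, we prove a bound of smaller order.

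**Key-words:** Multi-class margin classifiers, covering numbers, margin Natarajan dimension, Sauer–Shelah lemma, partial concept classes

## 1 Introduction

Guaranteed risks for margin classifiers are commonly expressed with covering numbers, and a combinatorial lemma then reduces these numbers to a scale-sensitive dimension. For classifiers with values in $\mathbb R^Q$, this reduction is the main theorem of Guermeur [5, Theorem 4] (see also [6]). With $d=\text{N-dim}(\Delta_\gamma\mathcal H,\gamma/24)\le 2m$, it reads

$$\mathcal N^{(p)}_{\infty,\infty}(\gamma/4,\Delta^*_\gamma\mathcal H,2m)<2\left(288\,m\,Q^2(Q-1)\right)^{\lceil d\log_2(23emQ(Q-1)/d)\rceil}.\tag{1}$$

Its proof extends that of Alon, Ben-David, Cesa-Bianchi and Haussler [2]. Further results on this dimension appear in [7]. To our knowledge, all published entropy bounds of this type are at least quadratic in $\ln Q$.

More is known in the bi-class case. Rudelson and Vershynin [14] lowered the factor $\ln^2n$ of [2] to $\ln^{1+\rho}n$, by measuring the dimension at a scale proportional to $\rho$. Aiyer et al. [1] obtained $O(\ln n)$ at a fixed ratio of scales, with a constant depending on the dimension. They also showed that the squared logarithm is essentially unavoidable near the critical ratio. For binary partial concept classes, the order of the corresponding entropy was determined by Alon, Hanneke, Moran and Waknine [4], using a construction of Pabbaraju [12].

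This paper addresses the joint dependence on the sample size, the dimension and the number of categories. Under the hypotheses of (1), set $\Phi=d\ln(12emQ/d)$. When $\Phi\le12m$, our first theorem gives

$$\mathcal N^{(p)}_{\infty,\infty}(\gamma/4,\Delta^*_\gamma\mathcal H,2m)\le\left(\frac{12em}{\Phi}\right)^{206\,\Phi}.\tag{2}$$

The exponent has the same order as in (1), while the base drops from order $mQ^3$ to order $m/\Phi$. With other constants, the margin $\gamma/24$ can be replaced with any margin below $\gamma/8$. We also prove matching lower bounds. They show in particular that the gains of [14] and [1] have no counterpart that is uniform in $Q$.

Section 2 fixes the framework, and Section 3 establishes the general upper bound. Section 4 sharpens it when the categories are few. Lower bounds are constructed in Section 5. Section 6 combines these results into the main theorem, and Section 7 concludes.

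## 2 Theoretical Framework

Throughout, $Q\ge3$, $1\le d\le n$, $0<\epsilon\le\gamma$ and $\eta>0$. We write $[Q]=\{1,\dots,Q\}$. The letters $c$ and $C$ denote positive absolute constants.

### 2.1 Margin operators

Let $\mathcal H$ be a class of functions from $\mathcal X$ into $\mathbb R^Q$. For $h\in\mathcal H$, let $u^h_k(x)$ be the number $\frac12(h_k(x)-\max_{l\ne k}h_l(x))$ truncated to $[-\gamma,\gamma]$. Let $k_h(x)$ be the first category with the highest score, and let $M_h(x)=\max_ku^h_k(x)\ge 0$. Set $v^h_k(x)=M_h(x)$ if $k=k_h(x)$, and $v^h_k(x)=-M_h(x)$ otherwise. In the notation of [5], $u^h=\Delta_\gamma h$ and $v^h=\Delta^*_\gamma h$.

The following properties hold at every point $x$, which we omit from the notation.

- **(P1)** If $v^h_k>0$, then $u^h_k=v^h_k$. If $k\ne l$, then $v^h_k+v^h_l\le0$.
- **(P2)** Let $l$ be the *rival* of $k$, that is, the first category with the highest score among those different from $k$. Then $u^h_l=-v^h_k$.
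- **(P3)** If $M_h\ge M_{h'}$ and $k=k_h$, then $\|v^h-v^{h'}\|_\infty=v^h_k-v^{h'}_k\le2M_h$.

For (P3), the norm equals $M_h-M_{h'}$ if $k_h=k_{h'}$, and $M_h+M_{h'}$ otherwise.

### 2.2 Capacity measures

**Definition 1 (Covering numbers [5])** *On a sample $x_1,\dots,x_n$, use the pseudo-metric $\max_i\|v^h(x_i)-v^{h'}(x_i)\|_\infty$. The number $\mathcal N^{(p)}_{\infty,\infty}(\epsilon,\Delta^*_\gamma\mathcal H,n)$ is the supremum, over all samples, of the least number of open balls of radius $\epsilon$, centred in $\Delta^*_\gamma\mathcal H$, that cover this class.*

A set is *$\epsilon$-separated* if its pairwise distances are at least $\epsilon$. A maximal $\epsilon$-separated subset provides a cover, so upper bounds need only be proved for such subsets. Conversely, the covering number of an $\epsilon$-separated class is its cardinality.

**Definition 2 (Margin Natarajan dimension [5])** *Points $x_1,\dots,x_s$ are $\eta$-N-shattered if there are witnesses $(k_i,l_i,b_i)$, with $k_i\ne l_i$ and $b_i\in\mathbb R$, such that for every $I\subset[s]$ some $h\in\mathcal H$ satisfies*

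$$u^h_{k_i}(x_i)-b_i\ge\eta\quad(i\in I),\qquad u^h_{l_i}(x_i)+b_i\ge\eta\quad(i\notin I).$$

*The supremum of such $s$ is $\text{N-dim}(\Delta_\gamma\mathcal H,\eta)$.*

Our object of study is the worst-case entropy, over all domains and classes:

$$\mathcal E(n,Q,d)=\sup\left\{\ln\mathcal N^{(p)}_{\infty,\infty}(\epsilon,\Delta^*_\gamma\mathcal H,n):\ \text{N-dim}(\Delta_\gamma\mathcal H,\eta)\le d\right\}.$$

Inequality (1) concerns the case $\epsilon=\gamma/4$, $\eta=\epsilon/6$, $n=2m$.

Put $\operatorname{Log}t=1+\ln\max(1,t)$, and

$$\Phi(N)=d\operatorname{Log}\frac{NQ}d,\qquad\Xi(N)=\Phi(N)\operatorname{Log}\frac N{\Phi(N)}.$$

Since $\operatorname{Log}(st)\le\operatorname{Log}s\operatorname{Log}t$, we have $\Xi(bn)\le(\operatorname{Log}b)^2\,\Xi(n)$ for $b\ge1$. We will often use the standard estimate, valid for every real $s>0$,

$$\ln\sum_{0\le i\le s}\binom Ni\le s\operatorname{Log}\frac Ns.\tag{3}$$

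## 3 Bounding the Covering Numbers

### 3.1 Definitions

Let $Z$ be a finite set of *positions*. A *word* is a partial map from $Z$ into the set $[Q]$ of *letters*. For a family $V$ of words, $V_{z,l}$ is the subfamily with letter $l$ at $z$.

**Definition 3 (Cubes)** *A cube of $V$ is a set $S\subset Z$, together with a two-element set of letters at each $z\in S$, such that each of the $2^{|S|}$ selections is the restriction of a word of $V$. Its size is $|S|$.*

**Definition 4 (Anchors)** *Suppose that each position $z$ has a distinguished letter $k(z)$, its anchor. A word is high at $z$ if it has letter $k(z)$ there, and low if it has another letter. Then:*

- *two words conflict if, at some position, one is high and the other is low;*
- *a cube is anchored if each of its pairs contains the anchor;*
- *a set of positions is shattered if all high/low patterns occur on it.*

We denote by $W(V)$, $W_a(V)$ and $W_s(V)$ the numbers of cubes, anchored cubes and shattered sets. They are at least $1$ if $V$ is nonempty, and $0$ otherwise.

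**Definition 5 (Margin words)** *Consider positions $z=(x,k,\theta)$ with $\theta\ge0$ and anchor $k$. The margin word of $h$ has letter $k$ at $z$ if $v^h_k(x)\ge\theta+\eta$. Its letter is the rival of $k$ for $h$ at $x$ if $v^h_k(x)\le\theta-\eta$. Otherwise it is undefined at $z$.*

### 3.2 Lemmas

**Lemma 1** *If $\text{N-dim}(\Delta_\gamma\mathcal H,\eta)\le d$, then anchored cubes of margin words have size at most $d$.*

**Proof** Consider two positions with the same point $x$. If their anchors differ, no word is high at both, by (P1). If their anchors agree, a word that is high at the larger threshold is high at the smaller one. The positions of an anchored cube therefore involve distinct points.

If the cube has the pair $\{k,l\}$ at $(x,k,\theta)$, take $(k,l,\theta)$ as the witness for $x$. By (P1) and (P2), these points are $\eta$-N-shattered. ∎

The next lemma is the classical count of shattered sets [13], in the forms we need. The last assertion of part (a) is a form of Natarajan's lemma [11, 9].

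**Lemma 2** *Let $V$ be a family of words and $z$ a position.*

*(a) $\sum_lW(V_{z,l})\le W(V)$. Hence the words defined throughout a set $S$ have at most $W(V)$ distinct restrictions to $S$.*

*(b) $W_a(V_{z,k(z)})+W_a(V_{z,l})\le W_a(V)$ for every $l\ne k(z)$.*

*(c) If $B$ and $B'$ are the subfamilies that are high and low at $z$, then $W_s(B)+W_s(B')\le W_s(V)$.*

**Proof** A cube of $V_{z,l}$ does not involve $z$. If it belongs to $j\ge1$ of these subfamilies, then it is a cube of $V$ and has $\binom j2$ extensions to $z$. Since $1+\binom j2\ge j$, the inequality in (a) follows. Iterating it over $z\in S$ gives the second assertion. For (b) and (c), use the same argument with two subfamilies. ∎

We now come to the step that removes a factor $\ln Q$. Let $P$ be a set of words, all with domain $S$. A position $z\in S$ is *ambiguous* for $w\in P$ if some $w'\in P$ has the same letters as $w$ outside $z$, and exactly one of $w,w'$ is high at $z$.

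**Lemma 3** *Suppose that $P$ is nonempty, that $|S|\le80d$, and that the anchored cubes of $P$ have size at most $d$. Then some word of $P$ has fewer than $10d$ ambiguous positions.*

**Proof** Suppose the contrary. Choose $w_0\in P$ with the largest number of low positions, and let $S_0$ be the set of these positions. Say that $w$ *represents* $A\subset S_0$ if $w$ is high on $A$ and has the letters of $w_0$ on $S_0\setminus A$. Let $\mathcal A$ be the family of represented sets, and let $a_r$ be the number of its members of size $r$. We have $a_0=1$.

Take $A\in\mathcal A$ of size $r<5d$, and a representative $w$ with as many low positions as possible. By the choice of $w_0$, the word $w$ has at most $r$ low positions outside $S_0$. None of its high positions outside $S_0$ is ambiguous, since this would give a representative of $A$ with one more low position.

Thus $w$ has at least $10d-2r$ ambiguous positions $z$ in $S_0\setminus A$. Each of them gives $A\cup\{z\}\in\mathcal A$. By double counting,

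$$(r+1)a_{r+1}\ge2(5d-r)a_r.$$

It follows that $a_r\ge2^r\binom{5d}r$, and so $|\mathcal A|\ge3^{5d}=243^d$.

A set shattered by the set system $\mathcal A$ supports an anchored cube, whose second letters are those of $w_0$. The VC dimension of $\mathcal A$ is therefore at most $d$. Sauer's lemma [15] gives

$$|\mathcal A|\le\sum_{i\le d}\binom{80d}i\le(80e)^d<243^d,$$

a contradiction. ∎

The one-inclusion method [8] turns Lemma 3 into a prediction rule whose sample size does not depend on $Q$.

**Lemma 4** *Suppose that the anchored cubes of $V$ have size at most $d$. With each word $\sigma$ defined at fewer than $80d$ positions, one can associate a map $g_\sigma:Z\to\{\text{high},\text{low}\}$ so that the following holds. For every $w\in V$, there is a random restriction $\sigma$ of $w$ to fewer than $80d$ positions such that, at each $z$ in the domain of $w$, the prediction $g_\sigma(z)$ is wrong with probability at most $1/8$.*

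**Proof** For $|S|\le80d$, let $P_S$ be the set of restrictions to $S$ of the words of $V$ defined throughout $S$. By Lemma 3, we can remove its words one at a time, each having fewer than $10d$ ambiguous positions relative to the words still present. Fix such an order for each $S$.

Let $\sigma$ have domain $S'$. For $z\in S'$, read $g_\sigma(z)$ from $\sigma$. For $z\notin S'$, read it from the last removed word of $P_{S'\cup\{z\}}$ that extends $\sigma$. If there is no such word, predict high.

Suppose that $w\in V$ is defined on $S$, and that the prediction at $z\in S$ from $w|_{S\setminus\{z\}}$ is wrong. The word used for this prediction was removed after $w|_S$. So $z$ was ambiguous for $w|_S$ at its removal. There are fewer than $10d$ such positions.

Now draw $80d$ independent positions from any distribution on the domain of $w$, and predict at each one from all the others. A repeated position causes no error, so fewer than $10d$ errors occur. By exchangeability, the last prediction is wrong with probability at most $1/8$. The minimax theorem, applied to the finite game between restrictions of $w$ and positions, gives the claim. ∎

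### 3.3 Generalized Sauer–Shelah lemma

We encode a word by a majority vote of these predictors, in the manner of sample compression [10, 3].

**Lemma 5** *Let $V$ be a family of pairwise conflicting words on at most $N$ positions. If its anchored cubes have size at most $d$, then $\ln|V|\le201\,\Xi(N)$.*

**Proof** Write $\Phi=\Phi(N)$, $L=\operatorname{Log}(N/\Phi)$ and $T=\lfloor5L/2\rfloor$. Given $w\in V$, draw $T$ independent restrictions as in Lemma 4, and take the majority of their predictions. At a position in the domain of $w$, the probability that at least half of them are wrong is at most

$$\left(2\sqrt{\tfrac18\cdot\tfrac78}\right)^T\le(2/3)^T\le e^{-(L-1)}\le\Phi/N.$$

For some choice of the restrictions, the majority is therefore wrong at no more than $\Phi$ positions.

Encode $w$ by these $T$ restrictions and this set of positions. The code tells whether $w$ is high or low wherever it is defined. Conflicting words thus have different codes.

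A restriction is a set of at most $80d$ position–letter pairs, so by (3) there are at most $e^{80\Phi}$ of them. There are at most $e^{\Phi L}$ error sets. Hence $\ln|V|\le80\Phi T+\Phi L\le201\Phi L$. ∎

### 3.4 General upper bound

**Theorem 1** *Let $\eta<\epsilon/2$ and $b=\lceil\gamma/(\epsilon-2\eta)\rceil$. Then*

$$\mathcal E(n,Q,d)\le206\,\Xi(bn).$$

**Proof** Let $\text{N-dim}(\Delta_\gamma\mathcal H,\eta)\le d$. Let $F\subset\mathcal H$ be finite and $\epsilon$-separated on a set $\mathcal D$ of at most $n$ points. Put $N=bn$ and $\Phi=\Phi(N)$.

*Step 1: the winning categories.* Associate with $h\in F$ the word $t_h$ on $\mathcal D$ that equals $k_h(x)$ when $M_h(x)\ge\eta$, and is undefined otherwise. A cube of these words is $\eta$-N-shattered with zero biases. By (3), the number $W_0$ of their cubes satisfies

$$\ln W_0\le d\operatorname{Log}(nQ^2/d)\le2\Phi.$$

We extend $t_h$ to a map $y_h:\mathcal D\to[Q]$ by a halving procedure, as in [3]. Start with the whole family $V$ of these words, and visit the points in a fixed order. At $x$, predict the first letter $l$ maximizing $W(V_{x,l})$.

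- If $t_h(x)$ is undefined or equals the prediction, let $y_h(x)$ be the prediction.
- Otherwise record a mistake, set $y_h(x)=t_h(x)$, and replace $V$ with $V_{x,t_h(x)}$.

The word $t_h$ always remains in $V$. By Lemma 2(a), each mistake at least halves $W(V)$. The set $S$ of mistakes therefore has size at most $\log_2W_0\le3\Phi$.

The map $y_h$ is determined by $S$ and $t_h|_S$. For a given $S$, Lemma 2(a) leaves at most $W_0$ possibilities for the whole restriction $t_h|_S$. The logarithm of the number of distinct maps $y_h$ is thus at most

$$3\Phi\operatorname{Log}\frac n{3\Phi}+2\Phi\le5\,\Xi(N).$$

*Step 2: the margins.* Fix $y$ and consider the functions with $y_h=y$. Put $\tau=\epsilon-2\eta$. Take their margin words on the positions $(x,y(x),j\tau)$, for $x\in\mathcal D$ and $0\le j<b$. There are at most $N$ such positions.

Let $h$ and $h'$ be two of these functions, at distance at least $\epsilon$ at $x$. We may suppose $M_h(x)\ge M_{h'}(x)$. Put $k=k_h(x)$. By (P3), $M_h(x)\ge\epsilon/2>\eta$, so $k=y(x)$.

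Let $\theta$ be the largest multiple of $\tau$ not exceeding $M_h(x)-\eta$. Then $0\le\theta<\gamma$, and

$$v^h_k(x)\ge\theta+\eta,\qquad v^{h'}_k(x)\le M_h(x)-\epsilon<\theta-\eta.$$

The two words conflict. By Lemmas 1 and 5, at most $e^{201\,\Xi(N)}$ functions share the map $y$. Together with Step 1, this proves the theorem. ∎

For $\epsilon=\gamma/4$ and $\eta=\gamma/24$, we have $b=6$, which gives (2).

## 4 A Sharper Bound for Few Categories

When $\eta<\epsilon/4$, several gaps of width $2\eta$ fit between two separated functions. Rudelson and Vershynin [14] exploit such gaps by comparing tail probabilities at successive levels. We adapt their idea, using anchored cubes at the first gap and shattered sets at the following ones.

**Theorem 2** *Let $p\ge1$ be an integer and let $\eta<\epsilon/(4p)$. Put*

$$\tau=\frac{\epsilon}{2p}-2\eta,\qquad b=\left\lceil\frac\gamma\tau\right\rceil,\qquad\ell=\operatorname{Log}\frac{bnQ}d,\qquad t=\frac{\ell}{\ln Q}.$$

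*Then*

$$\mathcal E(n,Q,d)\le C\,d\,\ell\,\ln Q\left(\frac t{\operatorname{Log}t}\right)^{1/p}.$$

**Proof** Let $F$ and $\mathcal D$ be as in the previous proof. Use the margin words on $Z=\mathcal D\times[Q]\times\{0,\tau,\dots,(b-1)\tau\}$. By Lemma 1 and (3), $\ln W_a(F)\le2d\ell$.

A shattered set of size $s\ge1$ carries $2^s$ pairwise conflicting words, so Lemma 5 gives $s\ln2\le201\,\Xi(s)$. This implies $s\le C\Phi(s)$, and then $s\le Cd\ln Q$ with a larger constant. Hence $\ln W_s(F)\le Cd\ell\ln Q$.

Set $\beta=4(t/\operatorname{Log}t)^{1/p}\ge4$ and $\alpha=\beta\ln(2Q)$. Since $t\ge1$ and $\ln\operatorname{Log}t\le\frac12\operatorname{Log}t$, we have $\ln\beta\ge(\operatorname{Log}t)/(2p)$. Therefore

$$\beta^p\ln\beta\ge2t.\tag{4}$$

Choose a nonempty $V\subset F$ maximizing $|V|\,W_a(V)^{-\alpha}W_s(V)^{-\beta}$. Let $\mu$ be the uniform probability on $V$. By maximality and the monotonicity of both counts, every $B\subset V$ satisfies

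$$\mu(B)\le\min\left\{\left(\frac{W_a(B)}{W_a(V)}\right)^\alpha,\left(\frac{W_s(B)}{W_s(V)}\right)^\beta\right\}.\tag{5}$$

*Step 1: one position.* The *sides* of a position are the subfamilies of $V$ that are high and low there. Let $B$ and $B'$ be the two sides, in either order. By (5), $W_s(B')/W_s(V)\ge\mu(B')$. Lemma 2(c) and (5) then give

$$\mu(B)\le(1-\mu(B'))^\beta.\tag{6}$$

Suppose that $\mu(B')\ge1/2$. Some subfamily $V_{z,l}\subset B'$ has measure at least $1/(2Q)$. By (5), it has a fraction at least $(2Q)^{-1/\alpha}\ge1-1/\beta$ of the anchored cubes of $V$. By Lemma 2(b), each $V_{z,l'}\subset B$ has a fraction at most $1/\beta$ of them. Using (5) again,

$$\mu(B')\ge\tfrac12\quad\Longrightarrow\quad\mu(B)\le Q\beta^{-\alpha}\le Q^{-(\beta\ln\beta)/2}.\tag{7}$$

*Step 2: a chain of positions.* Let $h,h'\in V$ be at distance at least $\epsilon$ at $x$, with $M=M_h(x)\ge M_{h'}(x)$. Put $k=k_h(x)$ and $k'=k_{h'}(x)$. Divide $[M-\epsilon,M]$ into $2p$ equal intervals, numbered downwards. Choose $\theta_j\in\tau\mathbb Z$ such that the $j$-th interval contains $[\theta_j-\eta,\theta_j+\eta]$. Note that $|\theta_j|<\gamma$.

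- If $\theta_j\ge0$, let $B_j$ and $B'_j$ be the high and low sides of $(x,k,\theta_j)$.
- If $\theta_j<0$, then $k'\ne k$. Let $B_j$ and $B'_j$ be the low and high sides of $(x,k',-\theta_j)$.

By (P3), $h\in B_j$ and $h'\in B'_j$ in both cases. Moreover $B'_j\cup B_{j+1}=V$. If the two positions have the same anchor, this follows from $\theta_j-\theta_{j+1}\ge2\eta$. Otherwise, a function outside the union would have $v_k(x)+v_{k'}(x)>\theta_j-\theta_{j+1}-2\eta\ge0$, contrary to (P1).

By (6), $\mu(B_j)\le\mu(B_{j+1})^\beta$ and $\mu(B'_{j+1})\le\mu(B'_j)^\beta$. One of $B'_p$ and $B_{p+1}$ has measure at least $1/2$. Apply (7) there, and then move outwards $p-1$ times. By (4),

$$\min\{\mu(B_1),\mu(B'_{2p})\}\le Q^{-(\beta^p\ln\beta)/2}\le e^{-\ell}.$$

*Step 3: counting.* Call a side *rare* if its measure is at most $e^{-\ell}$. By Step 2, an element of $V$ is determined by the rare sides containing it. Their average number is at most $2|Z|e^{-\ell}\le d$. At least half of the elements of $V$ thus lie in at most $2d$ rare sides, and (3) gives $|V|\le2e^{2d\ell}$.

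Finally, the choice of $V$ gives $|F|\le|V|\,W_a(F)^\alpha W_s(F)^\beta$. Hence $\ln|F|\le C\beta d\ell\ln Q$. ∎

## 5 Lower Bounds

### 5.1 Preliminary remarks

The class of all assignments of categories to $d$ points, each with margin $\gamma$, shows that

$$\mathcal E(n,Q,d)\ge d\ln Q.\tag{8}$$

Next, take an $\epsilon$-separated class of dimension at most $1$, with $K$ functions on $n_0$ points. Its product over $d$ disjoint copies of the domain is $\epsilon$-separated. An N-shattered set meets each copy at most once. Therefore

$$\mathcal E(n,Q,d)\ge d\ln K\qquad\text{whenever }dn_0\le n.\tag{9}$$

In all the constructions below, $u^h_k\le0$ for $k\ne1$. If $h$ and $h'$ lie on the two sides of a witness $(k,l,b)$ at $x$, then

$$u^h_k(x)+u^{h'}_l(x)\ge2\eta>0.\tag{10}$$

So $1\in\{k,l\}$. Replacing the witness with $(l,k,-b)$ if necessary, we always take $k=1$.

Both main constructions compare the first hits of two objects under a random hash. This device is found in Pabbaraju's construction of unambiguous DNFs [12]. We use a linear version.

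**Lemma 6** *For all $R,s\ge1$, there are linear maps $\varphi_1,\dots,\varphi_R$ from $\mathbb F_2^s$ into the infinite binary sequences with the following property. If $\lambda_j(a)$ is the index of the first nonzero bit of $\varphi_j(a)$, then $\sum_j\lambda_j(a)\le3R+2s$ for every $a\ne0$.*

**Proof** Choose the linear forms giving the bits independently and uniformly. For $a\ne0$, the $\lambda_j(a)$ are independent geometric variables, with $\mathbb E\,2^{\lambda_j(a)/2}=1+\sqrt2<2^{3/2}$. By Markov's inequality, their sum exceeds $3R+2s$ with probability at most $2^{-s}$. There are only $2^s-1$ nonzero vectors. ∎

### 5.2 A lower bound valid at every margin

**Lemma 7** *Let $1\le s\le R$ and $Q\ge2^{10R}$. There is a $\gamma$-separated class of $2^{Rs}$ functions on $R2^s$ points whose margin Natarajan dimension is at most $1$ for every $\eta>0$.*

**Proof** The functions are indexed by $f=(f_1,\dots,f_R)\in(\mathbb F_2^s)^R$. The points are the pairs $(i,a)\in[R]\times\mathbb F_2^s$.

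When $f_i\ne a$, define the *tag* of $f$ at $(i,a)$ as the $R$-tuple whose $j$-th entry consists of the first $\lambda_j(f_i-a)$ bits of $\varphi_i(f_j)$. By Lemma 6, its total length is at most $5R$. There are at most $\binom{5R}R2^{5R}<2^{10R}$ tags, so we can identify them with distinct categories other than $1$.

At $(i,a)$, give score $2\gamma$ to category $1$. If $f_i\ne a$, also give score $2\gamma$ to the tag. All other scores are $0$. The margins are then as follows.

- If $f_i=a$, then $u_1=\gamma$ and all other components equal $-\gamma$.
- If $f_i\ne a$, then $u$ vanishes at category $1$ and at the tag, and equals $-\gamma$ elsewhere.

If $f_i\ne g_i$, then $f$ and $g$ are at distance $\gamma$ at the point $(i,f_i)$. The class is thus $\gamma$-separated.

By (10), a witness $(1,l,b)$ at $(i,a)$ forces $f_i=a$ on its first side, and forces the tag $l$ on its second side.

Suppose that two points $(i,a)$ and $(j,a')$ are N-shattered. Let $f$ lie on the second side at both. Put $\lambda=\lambda_j(f_i-a)$ and $\lambda'=\lambda_i(f_j-a')$. By symmetry, assume $\lambda\ge\lambda'$.

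Let $g$ lie on the second side at $(i,a)$ and on the first side at $(j,a')$. Then $g_j=a'$, and $g$ has the same tag as $f$ at $(i,a)$. The $j$-th entry of this tag shows that $\varphi_i(f_j)$ and $\varphi_i(a')$ share their first $\lambda$ bits. But they differ at bit $\lambda'\le\lambda$, a contradiction. ∎

**Theorem 3** *For every $\eta>0$,*

$$\mathcal E(n,Q,d)\ge c\,d\ln Q\cdot\min\left\{\ln Q,\ \operatorname{Log}\frac n{\Phi(n)}\right\}.$$

**Proof** Put $L=\operatorname{Log}(n/\Phi(n))$. If $\min\{\ln Q,L\}\le8$, use (8). Otherwise take $R=\lfloor\frac1{10}\log_2Q\rfloor$ and $s=\min\{R,\lfloor L\rfloor\}$. Then $\frac1{20}\ln Q\le R\le\ln Q$, and

$$dR2^s\le\Phi(n)e^{L-1}=n.$$

Lemma 7 and (9) give $\mathcal E(n,Q,d)\ge dRs\ln2$. ∎

### 5.3 Large margins

The next statement is a packing version of the disambiguation lower bounds of [12, 4].

**Proposition 1** *If $\eta>\epsilon/4$, then $\mathcal E(n,Q,d)\ge c\,d\operatorname{Log}^2(n/d)$.*

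**Proof** Let $r=\lfloor\frac1{21}\log_2(n/d)\rfloor$. If $r=0$, use (8). Otherwise apply Lemma 6 with $s=r^2$ and $R=r(r+1)/2$. Index the maps as $\varphi_{ij}=\varphi_{ji}$, for $i,j\in[r]$.

A point is a tuple $(i,\sigma_1,\dots,\sigma_r)$, where $i\in[r]$ and the $\sigma_j$ are nonempty binary strings of total length at most $10r$. There are at most $r2^{20r}\le2^{21r}$ points. Let $\bar\sigma_j$ be $\sigma_j$ with its last bit changed. At this point, give $f\in\mathbb F_2^s$ the scores $(2M,0,\dots,0)$, where

- $M=\epsilon$ if $\varphi_{ij}(f)$ starts with $\sigma_j$ for every $j$;
- $M=0$ if $\varphi_{ij}(f)$ starts with $\bar\sigma_j$ for every $j$;
- $M=\epsilon/2$ otherwise.

Let $f\ne g$. Since $\sum_{i,j}\lambda_{ij}(f-g)\le10r^2$, some $i$ satisfies $\sum_j\lambda_{ij}(f-g)\le10r$. Let $\sigma_j$ consist of the first $\lambda_{ij}(f-g)$ bits of $\varphi_{ij}(f)$. At the resulting point, $f$ has $M=\epsilon$ and $g$ has $M=0$. The class is thus $\epsilon$-separated.

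Since $2\eta>\epsilon/2$, inequality (10) forces $M=\epsilon$ and $M=0$ on the two sides of any witness. Consider two points $(i,\sigma)$ and $(j,\sigma')$, with $|\sigma_j|\ge|\sigma'_i|$. All functions with $M=\epsilon$ at the first point share the first $|\sigma'_i|$ bits of $\varphi_{ij}$. They cannot realize both extreme values at the second point. The dimension is therefore at most $1$, and (9) gives $\mathcal E(n,Q,d)\ge dr^2\ln2$. ∎

The condition $\eta<\epsilon/2$ of Theorem 1 cannot be relaxed. Related examples at a critical scale are discussed in [1].

**Proposition 2** *If $\epsilon<\gamma$ and $\eta\ge\epsilon/2$, then $\mathcal E(n,Q,1)\ge n\ln2$.*

**Proof** List the subsets $A_1,\dots,A_{2^n}$ of an $n$-point domain by nondecreasing size. Choose $0<\delta_1<\dots<\delta_{2^n}<\gamma-\epsilon$. Use the scores $(2M_i,0,\dots,0)$, where $M_i=\epsilon\mathbb 1_{A_i}+\delta_i$. For $i>j$, the set $A_i\setminus A_j$ is nonempty, so the class is $\epsilon$-separated.

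If $x$ and $x'$ were N-shattered, (10) would give $i\ne j$ with $M_i(x)-M_j(x)\ge\epsilon$ and $M_j(x')-M_i(x')\ge\epsilon$. These inequalities imply $\delta_i\ge\delta_j$ and $\delta_j\ge\delta_i$, which is impossible. ∎

## 6 Main Theorem and Discussion

**Theorem 4** *Fix $0<2\eta<\epsilon\le\gamma$. The constants implied by $\asymp$ depend only on these parameters, and on $a$ in part 2.*

1. *If $\eta>\epsilon/4$, then for all $Q\ge3$ and $1\le d\le n$,*
$$\mathcal E(n,Q,d)\asymp\Xi(n)=d\ln\frac{enQ}d\cdot\operatorname{Log}\frac n{d\ln(enQ/d)}.$$
2. *For every $\eta<\epsilon/2$ and every $a>0$, whenever $Q\ge(n/d)^a$,*
$$\mathcal E(n,Q,d)\asymp\Xi(n)\asymp d\ln Q\cdot\operatorname{Log}\frac n{d\ln Q}.$$
3. *If $\eta<\epsilon/4$, then $\mathcal E(n,Q,d)/\Xi(n)\to0$ as $\ln Q/\ln(n/d)\to0$.*

**Proof** The upper bounds in parts 1 and 2 follow from Theorem 1 and $\Xi(bn)\le(\operatorname{Log}b)^2\,\Xi(n)$.

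Under the hypothesis of part 2,

$$\operatorname{Log}\frac n{\Phi(n)}\le\operatorname{Log}\frac nd\le\left(1+\frac1a\right)\ln Q.$$

Hence $\Phi(n)\asymp d\ln Q$, and Theorem 3 gives the lower bound.

Part 1 follows from part 2 when $Q\ge n/d$. When $Q<n/d$, we have $\Xi(n)\le2d\operatorname{Log}^2(n/d)$, and Proposition 1 applies.

In part 3, we have $\Xi(n)\asymp d\ln^2(n/d)$. Theorem 2 with $p=1$ gives the bound $Cd\ell^2/\operatorname{Log}t$, where $\ell\asymp\ln(n/d)$ and $t\to\infty$. ∎

**Comparison with (1).** The logarithm of the right-hand side of (1) has order $\Phi(n)\ln(nQ)$. Theorem 1 is never of larger order. Its bound is $o(n)$ as soon as $n/(d\ln Q)\to\infty$, whereas (1) requires at least $n/(d\ln^2Q)\to\infty$. Theorem 2 with $p=1$ also applies at the margin used in (1). For fixed $Q$ and $d$, it gains a further factor $\ln\ln n$. We have not optimized the constants, and (1) can be numerically smaller for moderate values of the parameters.

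**Comparison with the bi-class theory.** One could forget the rival category and apply a bi-class bound. Lemma 7 shows that this can raise the dimension from $1$ to order $\ln Q$. For margins above $\epsilon/4$, the bi-class bound then contributes two logarithms of the sample size. Keeping the rival in the training words is what avoids the product of these losses.

Taking $d=1$ and $Q=n$ in Theorem 3 gives an entropy of order $\ln^2n$, however small $\eta$ is. Consequently, no bound of the form $K(d)\ln^{2-\rho}(nQ)$ with $\rho>0$ holds at any margin. This is a specifically multi-class phenomenon, since such bounds do hold for real-valued classes [14, 1].

## 7 Conclusions and Future Work

We have determined, up to constant factors, the largest entropy compatible with a given margin Natarajan dimension in two regimes. The first covers all sample sizes and numbers of categories, for margins between a quarter and a half of the covering radius. The second covers every margin below half the radius, provided that $Q$ is at least a power of $n/d$.

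The exact order remains open when $\eta\le\epsilon/4$ and $Q=(n/d)^{o(1)}$. For $\eta<\epsilon/4$, Theorem 2 shows that it is smaller than $\Xi(n)$, but we have no matching lower bound. It would also be useful to identify the other scale-sensitive $\Psi$-dimensions for which an analogue of Lemma 3 holds.
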